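# Undecidable problems in the contraction of finitely representable preference relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction removes given preferences from a strict partial order, along with further preferences needed to restore transitivity. For relations given by equality and rational-order (ERO) formulas, Mindolin and Chomicki compute a canonical minimal set to remove, the prefix full contractor, provided that the discarded preferences are finitely stratifiable. We prove three limits on extending their results.

First, without stratifiability, the existence of a prefix full contractor is $\Pi^0_1$-complete over every schema that has at least two attributes, one of them rational. This holds even for the preference "cheaper is better". Over all other schemas the contractor exists, is unique, and can be computed. With two rational attributes, the existence of an ERO-definable one is $\Sigma^0_1$-complete. Second, if formulas may also compare different attributes, then over a fixed seven-attribute schema it is $\Sigma^0_1$-complete whether *any* minimal full contractor is definable. In both definability problems, the number of constants needed has no computable bound. Third, with four rational attributes it is $\Pi^0_1$-complete whether some minimal full contractor contains a given ERO-definable set, even for finitely stratifiable ERO inputs.

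## 1. Introduction

In the binary relation framework [Cho03, Kie02], a user's preferences form a strict partial order $\succ$ on tuples. This order is often infinite and is then stored as a formula. Mindolin and Chomicki [MC08, MC11] studied how to withdraw a subset $CON$ of it, called a *base contractor*. Deleting $CON$ alone may destroy transitivity, so a larger set, a *full contractor*, has to be deleted.

Their construction cuts every offending path at its first edge, unless the path is already cut further on. The result is the *prefix* full contractor. If $CON$ is stratifiable, this rule is a well-founded recursion, and its outcome is unique and minimal. If $CON$ is finitely stratifiable, a formula for the outcome can be computed without new constants. They leave more general base contractors as future work. The following examples show what can go wrong.

**Example 1.** Anna prefers cheaper cars: $o\succ o'\equiv o.price<o'.price$. She then decides that no car should be preferred to a car of the same make:
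$$CON(o,o')\equiv o.price<o'.price\wedge o.make=o'.make .$$
By Lemma 4 below, the prefix contractions are exactly the relations
$$o.price<o'.price\ \wedge\ o.make\lhd o'.make,$$
where $\lhd$ is an arbitrary linear order of all makes. There are uncountably many. Since makes are uninterpreted constants, none has a formula.

Suppose instead that Anna discards everything except the preferences of a VW over a Kia, a Kia over a BMW, and a BMW over a VW. Then there is no prefix contraction at all (Section 4.3).

**Example 2.** Among leases with the same start date, Anna prefers those that end earlier:
$$o\succ o'\equiv o.start=o'.start\ \wedge\ o.start<o.end\ \wedge\ o.end<o'.end .$$
She again discards the preferences within each make. Now *no* minimal full contractor, prefix or otherwise, has a formula (Section 5). The only atom here outside the ERO language of [MC11] is $o.start<o.end$.

One could still hope for an algorithm that returns a formula when there is one and reports failure otherwise. We show that this is impossible in both settings. Our results are as follows.

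First, we classify all schemas by the difficulty of deciding whether an ERO input has a prefix full contractor (Theorem 1). With one attribute, or with no rational attribute, there is always exactly one. In all other cases the problem is $\Pi^0_1$-complete. With two rational attributes, the existence of an ERO-definable one is $\Sigma^0_1$-complete. The reason is that contracting the price order can simulate any two-variable sentence about linear orders (Theorem 2).

Second, we show that over a fixed schema, a single comparison such as $o.start<o.end$ makes the existence of a definable minimal full contractor $\Sigma^0_1$-complete (Theorem 3). This bound applies to every method of minimal contraction.

Third, we find an undecidable problem within the finitely stratifiable ERO class. It asks whether a given ERO-definable set of preferences can be part of a minimal full contractor (Theorem 4).

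## 2. Basic Notions

A *schema* is a finite list of attributes. The domain of each is either $Q$, the ordered rationals, or $C$, a countably infinite set with equality.

An *ERO-formula* is a Boolean combination of atoms that compare $o.A$ with $o'.A$, or compare an attribute value with a constant. An *extended formula* may also compare values of different attributes with the same domain. A relation is *ERO-definable* if an ERO-formula defines it, and *definable* if an extended formula does. Both languages have effective quantifier elimination that introduces no new constants (see [KKR95]). For ERO-formulas, each attribute is treated as a separate sort.

Let $K$ be a finite set of constants. A *$K$-map* consists of an increasing bijection of $Q$ and a bijection of $C$, both fixing $K$ pointwise. It preserves every relation definable with constants from $K$. The *cells* of $K$ in $Q$ are the rational points of $K$ and the maximal open intervals avoiding them.

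**Definition 1** ([MC11]). Let $\succ$ be a strict partial order on tuples, and let $CON\subseteq{\succ}$.

- A *full contractor* is a set $P$ such that $CON\subseteq P\subseteq{\succ}$ and ${\succ}-P$ is transitive. It is *minimal* if no proper subset is a full contractor.
- A *$CON$-detour* is a $\succ$-path whose end points form a $CON$-edge. A full contractor $P$ is *prefix* if each of its edges starts a $CON$-detour having no other edge in $P$.
- Consider the $\succ$-paths consisting only of end tuples of $CON$-edges. $CON$ is *stratifiable* if the paths of this kind from each tuple have bounded length. It is *finitely stratifiable* if one bound serves all tuples.

We work with complements. Throughout, $E={\succ}-CON$ is the set of edges that may stay, and $T={\succ}-P$ is the set of edges that do stay. We specify a base contractor by giving $E$. We write $xy$ for an edge, and $R(x)$ for the set of $R$-successors of $x$.

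An edge $xy$ is *blocked* by tuples $u,v$ if
$$(u=x\text{ or }ux\in T),\qquad (v=y\text{ or }yv\in T),\qquad uv\notin E .$$
The first part of the next lemma restates the minimality test of [MC11].

**Lemma 1.** *Let $T\subseteq E$ be transitive.*

1. *${\succ}-T$ is minimal if and only if every edge of $E-T$ is blocked.*
2. *${\succ}-T$ is prefix if and only if, for all $x,y$,*
$$xy\in T\iff xy\in E\ \text{ and }\ T(y)\subseteq E(x).\tag{$*$}$$

*Proof.* 1. Since $\succ$ is acyclic, a path uses $xy$ at most once. So the transitive closure of $T\cup\{xy\}$ consists of $T$ and the edges $uv$ satisfying the first two conditions above. It leaves $E$ exactly when $xy$ is blocked.

2\. The forward implication of $(*)$ holds for every transitive $T\subseteq E$. An edge of $CON$ is a detour by itself. By transitivity of $T$, an edge $xy\in E-T$ starts a detour with all other edges in $T$ exactly when $xv\notin E$ for some $v\in T(y)$. So the prefix property is equivalent to the backward implication. ∎

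We call a transitive $T$ satisfying $(*)$ a *prefix relation*. A set $W$ of tuples is *closed* if $E(x)\subseteq W$ for all $x\in W$. A prefix relation restricts to a prefix relation on every closed set.

**Lemma 2.** *Let $W\subseteq W'$, and let $E(x)\subseteq W$ for all $x\in W'$. Every prefix relation on $W$ has exactly one extension to a prefix relation on $W'$.*

*Proof.* For $x\in W'-W$, rule $(*)$ determines $T(x)$ from the relation on $W$. It remains to check transitivity. If $xy,yz\in T$, then $y,z\in W$. Hence $z\in T(y)\subseteq E(x)$ and $T(z)\subseteq T(y)\subseteq E(x)$. By $(*)$, $xz\in T$. ∎

The classes $\Sigma^0_1$ and $\Pi^0_1$ consist of the recursively enumerable problems and their complements, respectively. Completeness refers to many-one reductions. Since the conditions of Lemma 1 are first-order, the next lemma gives all our upper bounds.

**Lemma 3.** *Let $\Phi$ be a first-order sentence built from extended atoms and a symbol for a binary relation on tuples. Whether some relation satisfies $\Phi$ is in $\Pi^0_1$. Whether some definable, or some ERO-definable, relation does is in $\Sigma^0_1$.*

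*Proof.* Add to $\Phi$ the axioms of a dense linear order without end points, the axioms of an infinite set, and the comparisons that hold among the constants of $\Phi$. The domains of any countable model are isomorphic to $Q$ and $C$ with these constants. By the Löwenheim–Skolem and completeness theorems, $\Phi$ has no solution exactly when this theory proves a contradiction. For the second claim, enumerate all formulas and test each by quantifier elimination. ∎

The lower bounds come from tilings. A *tile set* is a finite set $\Delta$ with relations $H,V\subseteq\Delta^2$. A *tiling* is a map $\tau:\mathbb Z^2\to\Delta$ such that, for all $m,n$,
$$(\tau(m,n),\tau(m+1,n))\in H,\qquad(\tau(m,n),\tau(m,n+1))\in V.$$
It is *periodic* if it comes from a tiling of a torus $(\mathbb Z/N)^2$. We may take $N$ even. We use two classical results (see also [BGG97, Jea10]):

- The existence of a tiling is $\Pi^0_1$-complete [Ber66].
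- The existence of a periodic tiling is $\Sigma^0_1$-complete [GK72].

**Observation 1.** *If $\Delta$ tiles $\mathbb N^2$, it has a tiling. If some tiling of $\mathbb N^2$ has two equal columns, $\Delta$ has a periodic tiling.*

The first claim follows by compactness. For the second, the strip between the two columns has two equal rows, and the rectangle between those rows can be repeated.

## 3. Existence of a prefix full contractor

**Theorem 1 (Classification of schemas).** *Fix a schema. Let $\succ$ and $CON$ be given by ERO-formulas, with no stratifiability assumption.*

1. *If the schema has one attribute, or has no $Q$-attribute, there is exactly one prefix full contractor. An ERO-formula for it can be computed.*
2. *For every other schema, the existence of a prefix full contractor is $\Pi^0_1$-complete.*
3. *If the schema has at least two $Q$-attributes, the existence of an ERO-definable prefix full contractor is $\Sigma^0_1$-complete.*

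*Both lower bounds hold for the fixed relation $o\succ o'\equiv o.price<o'.price$.*

*Proof of part 1.* Let $K$ be the set of constants of the input.

Suppose there is no $Q$-attribute. Call two tuples *similar* if, in each attribute, their values are equal or both lie outside $K$. Similar tuples can be exchanged by applying, separately in each attribute, a permutation that fixes $K$. This preserves $\succ$, so similar tuples are incomparable. There are finitely many similarity classes, and hence paths have bounded length. Apply Lemma 2 finitely often, adding tuples in order of the length of the longest $E$-path that they start.

Suppose the only attribute is rational. From one cell to another, each of $\succ$ and $E$ contains either all pairs or none. So $\succ$ induces a strict partial order on the cells. Within a cell, $E$ is $<$, $>$ or empty, and is therefore transitive.

We add the cells one at a time, less preferred cells first. Let $W$ be the union of the cells added so far, and let $I$ be the next cell. All $x\in I$ have the same set $E(x)\cap W$, so $(*)$ gives them the same set $T(x)\cap W$. If $x,y\in I$ and $xy\in E$, then $T(y)\subseteq E(y)\subseteq E(x)$, so $(*)$ forces $xy\in T$. Thus exactly one extension satisfies $(*)$.

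To see that it is transitive, take $xy,yz\in T$ with $x\in I$. If $y\in W$, argue as in Lemma 2. If $y,z\in I$, use transitivity of $E$ on $I$. If $y\in I$ and $z\in W$, use $T(x)\cap W=T(y)\cap W$.

In both cases $T$ is built in finitely many first-order steps, so quantifier elimination yields its formula. ∎

The upper bounds in parts 2 and 3 follow from Lemma 3. We prove the lower bounds in the next section.

## 4. Contraction by non-stratifiable relations

In this section a tuple is a pair $(s,a)$, with a *price* $s\in Q$ and a *data value* $a\in D$. Here $D$ is either $C$ or $Q$, and $0$ denotes a fixed element of $D$. The preference relation is $(s,a)\succ(s',b)\iff s<s'$.

An *order sentence* is a first-order sentence that uses only the two variables $a,b$. Its atoms are equalities between variables, equalities of a variable with $0$, and comparisons of variables by symbols $\lhd_1,\dots,\lhd_k$. A *model* of it is a $k$-tuple of strict linear orders of $D$ that satisfies it.

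**Theorem 2 (Simulation of order sentences).** *From an order sentence $\varphi$ one can compute an ERO-definable base contractor of the price order whose prefix full contractors are in bijection with the models of $\varphi$. A contractor is ERO-definable if and only if the orders of the corresponding model are.*

The construction has three parts. The most expensive tuples choose the orders. Cheaper tuples evaluate $\varphi$. The cheapest tuples make $(*)$ unsatisfiable if $\varphi$ is false.

### 4.1. Choosing linear orders

Let $I$ be a nonempty open interval, possibly all of $Q$. For $B\subseteq I$, put
$$B^\sharp=\{s\in I\mid \text{some } s'\in I \text{ with } s'>s\text{ lies outside }B\}.$$

**Observation 2.** *The set $B^\sharp$ is downward closed in $I$. If $B$ is downward closed, then $B^\sharp=\emptyset$ when $B=I$, and $B^\sharp=I$ otherwise.*

**Lemma 4.** *Let $I\times D$ be closed, and let $E$ on it consist of the edges $(s,a)(s',b)$ with $s<s'$ and $a\ne b$. The prefix relations on $I\times D$ are exactly the relations*
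$$T_\lhd=\{(s,a)(s',b)\mid s<s',\ a\lhd b\},$$
*where $\lhd$ is a strict linear order of $D$.*

*Proof.* For $a\neq b$, let $A_{ab}$ be the set of prices $s$ such that $(s,a)$ has a $T$-successor with data value $b$. Rule $(*)$ reads
$$(s,a)(s',b)\in T\iff s<s',\ \ a\ne b,\ \ s'\notin A_{ba}.$$
Every $T_\lhd$ is transitive and satisfies this rule.

Conversely, the rule gives $A_{ab}=A_{ba}^\sharp$ and $A_{ba}=A_{ab}^\sharp$. By Observation 2, one of these two sets is $I$ and the other is empty. Write $a\lhd b$ when $A_{ab}=I$. Then $T=T_\lhd$. Transitivity of $T$, applied at three increasing prices, shows that $\lhd$ is transitive. ∎

### 4.2. Evaluating a sentence

One application of $(*)$ can negate a relation and exchange its arguments at the same time. The following circuits are built around this operation.

**Definition 2.** A *circuit* is a finite set of nodes arranged in levels $0,1,2,\dots$. The nodes of level 0 are *order nodes*, and the others are *gates*.

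- Each gate has a possibly empty set of *inputs* on the level just below it.
- Each node $f$ has a *mask* $M_f(a,b)$, a Boolean combination of $a=b$, $a=0$ and $b=0$.
- Each node is either *plain* or *quantifying*. Order nodes are plain and have the mask $a\ne b$.

Assign to each order node $f$ a strict linear order $[f]$ of $D$. The *value* of a gate $g$ is then the relation
$$[g](a,b)\ \equiv\ M_g(a,b)\ \wedge\bigwedge_{\text{plain inputs }f}\neg[f](b,a)\ \wedge\bigwedge_{\text{quantifying inputs }f}\neg\exists c\,[f](b,c).$$

These gates do not provide the reverse of an order. We therefore choose the reverses separately and let the circuit verify them. A choice of orders $\lhd_1,\dots,\lhd_k,\lhd_1',\dots,\lhd_k'$ is *coherent* if each $\lhd_i'$ is the reverse of $\lhd_i$. It is *accepted* if it is coherent and $(\lhd_1,\dots,\lhd_k)$ satisfies $\varphi$.

**Lemma 5.** *From $\varphi$ one can compute a circuit with $2k$ order nodes whose top level consists of one gate $z$, such that $[z]=D^2$ for accepted choices and $[z]=\emptyset$ for all others.*

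*Proof.* Call an expression $R(a,b)$ in the $2k$ orders *available* if, for every sufficiently large $n$, some circuit has a gate of level $n$ whose value is $R$ under every choice of orders. We combine circuits by taking copies that share only their order nodes. Declaring a gate plain or quantifying does not affect its own value. Masks not mentioned below are true.

(a) Every mask is available, by a gate without inputs. Every chosen order $\lhd$ is available, because a gate with mask $a\neq b$ and one plain input of value $\lhd$ again has value $\lhd$.

(b) Let $R$ and $S$ be available. A gate with the single plain input $R$ has value $R^*(a,b)\equiv\neg R(b,a)$. A gate with plain inputs $R^*$ and $S^*$ has value $R\wedge S$. Finally, $R\vee S=(R^*\wedge S^*)^*$.

(c) Let $R$ be available, and put $U(b)\equiv\exists c\,R(b,c)$. A gate with the single quantifying input $R$ has value $\neg U(b)$. Applying the same step to the available expression $a=b\wedge\neg U(b)$ gives $U(b)$. Applying $^*$ to these two gives $U(a)$ and $\neg U(a)$.

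We claim that every two-variable formula agrees, on coherent choices, with an available expression. The proof is by induction on quantifier depth. A formula is a positive Boolean combination of literals and of formulas $\exists c\,\psi(a,c)$, $\exists c\,\psi(b,c)$ and their negations, where $\psi$ has smaller depth. The quantified formulas are handled by (c). The literals are handled by (a) and (b), since on coherent choices
$$b\lhd_i a\iff a\lhd'_ib,\qquad \neg(a\lhd_ib)\iff a=b\vee a\lhd'_ib,\qquad \neg(b\lhd_ia)\iff a=b\vee a\lhd_ib .$$
Conjunctions and disjunctions are handled by (b). This proves the claim.

Two strict linear orders are reverses of each other exactly when they are disjoint. So a choice is coherent exactly when the available relation $\bigvee_i(a\lhd_ib\wedge a\lhd_i'b)$ is empty. By two uses of (c), this emptiness statement is available. Let $z$ compute its conjunction with the expression for $\varphi$, and delete the gates on which $z$ does not depend. All steps are effective. ∎

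We now turn a circuit into a relation $E$. Give each gate one price and each order node an open interval of prices. These sets are pairwise disjoint, and higher levels get lower prices. A *tuple of a node* is a tuple whose price is assigned to that node.

Within each order node, define $E$ as in Lemma 4. No edge leaves an order node. Next, let $x$ be a tuple of a gate $g$ of level $n$, with data value $a$. Let $y$ be a tuple of a node $f$, with data value $b$. Put $xy\in E$ exactly in the following cases:

- $f$ is an input of $g$, and $M_f(a,b)$ holds;
- $f$ has level $n-2$, $f$ is plain, and $a\neq b$;
- $f$ has level at most $n-3$.

**Lemma 6.** *The prefix relations on the tuples of a circuit correspond bijectively to the choices of orders. If $f$ is an input of $g$, and $x,y$ are tuples of $g,f$ with data values $a,b$, then*
$$xy\in T\iff[f](a,b).$$

*Proof.* For the first claim, apply Lemma 4 to each order node and then Lemma 2 to each level. We prove the second by induction on the level of $f$.

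Let $f$ be an order node with order $\lhd$. The set $T(y)$ consists of tuples of $f$, and their data values are exactly the $c$ with $b\lhd c$. The set $E(x)$ contains all tuples of $f$ except those with data value $a$. By $(*)$, $xy\in T$ if and only if $a\ne b$ and not $b\lhd a$. This means $a\lhd b$.

Let $f$ be a gate of level $n-1$. The members of $T(y)$ on levels at most $n-3$ all lie in $E(x)$. By induction, the remaining members are the tuples of the inputs $f'$ of $f$ whose data value $c$ satisfies $[f'](b,c)$. Such a tuple lies outside $E(x)$ exactly when $f'$ is quantifying or $c=a$. So the right side of $(*)$ is the definition of $[f](a,b)$. ∎

### 4.3. Rejecting unwanted choices

*Proof of Theorem 2.* Take the circuit of Lemma 5, and add on top a gate whose only input is $z$. Let $x_0$ be the tuple of the new gate with data value $0$. Let $Z$ be the set of tuples of $z$, and let $W$ be the set of all circuit tuples. By Lemma 6, $T(x_0)$ meets $Z$ exactly when the choice of orders is accepted.

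Pick an open interval $Y$ below all prices used so far, and three distinct constants $d_0,d_1,d_2\in D$. For $s\in Y$ write $y_i(s)=(s,d_i)$, with indices taken modulo 3. Define
$$E(y_i(s))=\{y_{i+1}(s')\mid s'\in Y,\ s'>s\}\ \cup\ \begin{cases}E(x_0)&\text{if }i=0,\\ E(x_0)-Z&\text{if }i=1,2.\end{cases}$$
There are no other edges. The relation $E$ is ERO-definable and contained in $\succ$.

Fix a prefix relation on the closed set $W$. We determine its extensions. No member of $E(x_0)$ has a successor in $Z$. So $(*)$ forces $T(y_i(s))\cap W$ to be $T(x_0)$ for $i=0$, and $T(x_0)-Z$ for $i=1,2$.

Now let $s<s'$. The successors of $y_{i+1}(s')$ outside $W$ have index $i+2$, so they are not in $E(y_i(s))$. Therefore $(*)$ puts $y_i(s)y_{i+1}(s')$ in $T$ exactly when both of the following hold:

1. $y_{i+1}(s')$ has no $T$-successor outside $W$;
2. $i\ne2$, or the choice is not accepted.

*Suppose the choice is not accepted.* Let $A_i$ be the set of $s\in Y$ such that $y_i(s)$ has a $T$-successor outside $W$. Then $A_i=A_{i+1}^\sharp$ for all $i$. By Observation 2, $A_i=Y$ if and only if $A_{i+1}\ne Y$. This cannot hold around a cycle of length three, so there is no extension. The same argument, without a circuit, proves the last claim of Example 1.

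*Suppose the choice is accepted.* Then all edges from index 2 to index 0 are removed. Hence all edges from index 1 to index 2 stay, and hence all edges from index 0 to index 1 are removed. So exactly one extension satisfies $(*)$.

This extension is transitive. A two-edge path with its middle tuple in $W$ is handled as in Lemma 2. Any other such path leads from some $y_1(s)$ through some $y_2(s')$ into $W$, and these two tuples have the same successors in $W$.

Thus prefix relations correspond to accepted choices, and so to models of $\varphi$. The orders are first-order definable from $T$. Conversely, $T$ is obtained from the orders in finitely many first-order steps. Both definitions use only ERO atoms, so quantifier elimination gives the last claim of the theorem. ∎

It remains to express tilings by order sentences. That this can be done is due to Otto [Ott01]. We need a version that also tracks definability, and we prove it in Appendix A.

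**Lemma 7.** *From a tile set $\Delta$ one can compute an order sentence that has a model if and only if $\Delta$ has a tiling. For $D=Q$, it has a model with ERO-definable orders if and only if $\Delta$ has a periodic tiling.*

*Proof of Theorem 1, parts 2 and 3.* Use one $Q$-attribute as the price and a second attribute as the data value. For part 3, take the second attribute to be rational as well. Require both ends of every $E$-edge to have fixed values in all remaining attributes. Theorem 2 and Lemma 7 then reduce the tiling problem to the problem of part 2, and the periodic tiling problem to that of part 3. ∎

## 5. Definability of minimal full contractors

Theorem 1 concerns one way of choosing a minimal full contractor. We now allow every choice.

**Theorem 3 (Definable minimal contraction).** *There is a fixed schema with six $Q$-attributes and one $C$-attribute, and a fixed ERO-definable preference relation, for which the following problem is $\Sigma^0_1$-complete: given a base contractor as an extended formula, is some minimal full contractor definable?*

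*The lower bound holds even if the only non-ERO atoms of the input are $o.p<o.t$ and $o'.p<o'.t$, for two fixed attributes $p$ and $t$.*

The proof rests on the obstruction behind Example 2. A *block* is a set of tuples obtained by fixing all attributes except $t$ and a $C$-attribute. The value of $t$ ranges over the interval $(p,\infty)$, where $p$ is the fixed value of the attribute $p$, and the $C$-value is arbitrary. We write the tuples of a block as $(t,a)$. Within a block, $E$ consists of the edges $(t,a)(t',b)$ with $t<t'$ and $a\ne b$.

**Lemma 8.** *Let the schema have exactly one $C$-attribute, and let $T\subseteq E$ be transitive and definable with constants from $K$. Consider a block in which $p$ exceeds all rationals of $K$ and all other fixed rational values. Let $p<t<t'$, and let $a,b\in C-K$ be distinct. Then the edge $(t,a)(t',b)$ is not in $T$, and it is not blocked by two tuples of the block.*

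*Proof.* Any increasing pair above $p$ can be moved to any other by a $K$-map that is the identity on $C$ and on $(-\infty,p]$. So there is a relation $R$ on $C$ such that, whenever $p<t_1<t_2$,
$$(t_1,e)(t_2,e')\in T\iff R(e,e').$$
Since $T\subseteq E$ is transitive, $R$ is a strict partial order. Exchanging $a$ and $b$ preserves $R$. Hence neither $R(a,b)$ nor $R(b,a)$ holds, which proves the first claim.

Suppose that tuples $u,v$ of the block did block the edge. The $t$-value of $u$ is smaller than that of $v$, so $uv\notin E$ means that they have the same $C$-value $e$. We have $e=a$ or $R(e,a)$, and also $e=b$ or $R(b,e)$. As $a\ne b$, this gives $R(b,a)$, a contradiction. ∎

In Example 2, all $E$-edges lie within blocks. Lemmas 1 and 8 therefore show that no minimal full contractor is definable there.

In general, a definable solution needs help from outside the block. We use this requirement to enforce clauses.

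**Definition 3.** A *clause system* consists of a set of *variables*, a family of *positive clauses*, and a family of *negative clauses*. Each clause is a possibly infinite set of variables. Every variable belongs to some positive clause and to some negative clause. A *solution* is a set $S$ of variables such that each positive clause has a member in $S$ and each negative clause has a member outside $S$.

Variables and clauses are named by distinct tuples in $Q^4$. The three sets of names and the membership relation are given by ERO-formulas. The first coordinate of a name is its *label*. There are finitely many labels. Those of positive clauses are smaller than those of variables, which are smaller than those of negative clauses.

**Lemma 9.** *From a tile set $\Delta$ one can compute a clause system that has a solution if and only if $\Delta$ has a tiling. Moreover, the following are equivalent: $\Delta$ has a periodic tiling; some solution is ERO-definable; some solution is definable.*

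The proof is in Appendix A.

*Proof of Theorem 3.* The upper bound follows from Lemma 3. For the lower bound, use four $Q$-attributes to store a name, the $Q$-attributes $p$ and $t$, and one $C$-attribute. The preference relation is
$$o\succ o'\equiv o.label<o'.label\ \vee\ (o.label=o'.label\wedge o.t<o'.t).$$

Take the clause system of Lemma 9. For a variable $\xi$ and $a\in C$, let $[\xi,a]$ be the tuple $(\xi,0,0,a)$. For a clause $\gamma$, rationals $p<t$, and $a\in C$, let $[\gamma,p,t,a]$ be the tuple $(\gamma,p,t,a)$. The relation $E$ has three kinds of edges:

1. from $[\gamma,p,t,a]$ to $[\gamma,p,t',b]$, for $t<t'$ and $a\neq b$;
2. from $[\gamma,p,t,a]$ to $[\xi,a]$, for $\gamma$ positive and $\xi\in\gamma$;
3. from $[\xi,a]$ to $[\gamma,p,t,a]$, for $\gamma$ negative and $\xi\in\gamma$.

Then $E\subseteq{\succ}$, and its formula has the required form. Each pair $\gamma,p$ determines a block. By Lemma 9, it suffices to show that a definable minimal full contractor exists if and only if a definable solution does.

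($\Leftarrow$) Let $S$ be a definable solution. Let $T$ consist of the edges of kind 2 with $\xi\in S$ and the edges of kind 3 with $\xi\notin S$. This relation is definable. It has no two-edge path, so it is transitive. We check that every other edge of $E$ is blocked.

Consider an edge $xy$ of kind 1, with $C$-values $a$ and $b$. If $\gamma$ is positive, choose $\xi\in\gamma\cap S$. Then $u=x$ and $v=[\xi,b]$ block the edge, because $a\ne b$. If $\gamma$ is negative, choose $\xi\in\gamma-S$ and take $u=[\xi,a]$ and $v=y$.

An omitted edge of kind 2 ends in some $[\xi,a]$ with $\xi\notin S$. This tuple has a $T$-edge to a tuple of a negative clause. Likewise, an omitted edge of kind 3 starts in a tuple that has a $T$-edge from a tuple of a positive clause. No $E$-edge leads from a positive clause to a negative one, so both omitted edges are blocked.

($\Rightarrow$) Let ${\succ}-T$ be a minimal full contractor, with $T$ definable from the constants $K$. Fix distinct $a,b\in C-K$, and put
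$$S=\{\xi\mid[\xi,a]\text{ has an incoming }T\text{-edge}\}.$$
This set is definable. By symmetry, replacing $a$ by $b$ does not change it.

Given a clause $\gamma$, take $p$ large enough for Lemma 8, and take $p<t<t'$. The edge from $x=[\gamma,p,t,a]$ to $y=[\gamma,p,t',b]$ is not in $T$. By Lemma 1 it is blocked by some $u,v$. By Lemma 8, one of them lies outside the block.

If $\gamma$ is positive, no edge enters the block, so $v$ is outside it. Thus $v=[\xi,b]$ with $\xi\in\gamma$ and $yv\in T$. Hence $\xi\in S$.

If $\gamma$ is negative, no edge leaves the block. Thus $u=[\xi,a]$ with $\xi\in\gamma$ and $ux\in T$. An incoming $T$-edge at $u$ would, by transitivity, give a $T$-edge from a positive clause to a negative one. Hence $\xi\notin S$.

So $S$ is a definable solution. ∎

The algorithm of [MC11] uses only the constants of its input. Beyond its assumptions, not even a computable supply of new constants is enough.

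**Corollary 1.** *In the settings of Theorem 1(3) and Theorem 3, there is no computable function $f$ such that every positive instance of length $n$ has a contractor of the required kind whose formula uses at most $f(n)$ constants.*

*Proof.* Suppose $f$ exists, and let $K$ be the set of constants of an input. Form $K'$ by adding to $K$ exactly $f(n)$ elements of $C-K$ and of each interval cell. Any set of at most $f(n)$ constants can be moved into $K'$ by a $K$-map. Such maps send contractors of the required kind to contractors of the same kind.

Up to equivalence there are finitely many formulas with constants from $K'$, and they can be listed. Testing each by quantifier elimination would decide the problem. ∎

## 6. Contraction with prescribed reasons

Mindolin and Chomicki regard the edges of $P-CON$ as the reasons for discarding $CON$. For finitely stratifiable ERO inputs, their results decide whether a minimal full contractor can *avoid* a given ERO-definable set. Their formula for meet contraction also decides whether one can *contain* a given single edge. The latter test cannot be extended to ERO-definable sets of edges.

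**Theorem 4 (Prescribed reasons).** *Fix a schema with four $Q$-attributes. Given ERO-formulas for $\succ$ and for subsets $CON$ and $DROP$ of $\succ$, it is $\Pi^0_1$-complete whether some minimal full contractor of $\succ$ by $CON$ contains $DROP$. The lower bound holds even if every $\succ$-path has at most four edges, so that $CON$ is finitely stratifiable.*

*Proof.* The upper bound follows from Lemma 3. For the lower bound, take the clause system of Lemma 9. Using fresh labels, add a copy $\gamma'$ of the name of each clause $\gamma$. Arrange the names in five ranks, in this order: copies of positive clauses, positive clauses, variables, negative clauses, and copies of negative clauses. Let $\succ$ consist of all edges from an earlier rank to a later one.

For positive $\gamma$, put in $E$ the edge $\gamma'\gamma$ and the edges $\gamma\xi$ with $\xi\in\gamma$. For negative $\gamma$, put in $E$ the edge $\gamma\gamma'$ and the edges $\xi\gamma$ with $\xi\in\gamma$. Let $DROP$ consist of the edges between the clauses and their copies.

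The relation $E$ joins only consecutive ranks. So $T\subseteq E$ is transitive exactly when it has no two-edge path. An edge of $E$ is blocked exactly when its start has an incoming $T$-edge or its end has an outgoing one. We show that the required contractor exists if and only if the clause system has a solution.

($\Leftarrow$) Given a solution $S$, let $T$ consist of the edges $\gamma\xi$ with $\xi\in S$ and the edges $\xi\gamma$ with $\xi\notin S$. It is transitive and disjoint from $DROP$. The edges of $DROP$ are blocked because $S$ is a solution. The other omitted edges are blocked because every variable lies in clauses of both signs.

($\Rightarrow$) Let ${\succ}-T$ be minimal and contain $DROP$. Let $S$ be the set of variables with an incoming $T$-edge.

For positive $\gamma$, the edge $\gamma'\gamma$ is blocked and nothing enters $\gamma'$. So $\gamma\xi\in T$ for some $\xi\in\gamma$, and $\xi\in S$. For negative $\gamma$, we similarly get $\xi\gamma\in T$ for some $\xi\in\gamma$. Since $T$ has no two-edge path, $\xi\notin S$. Thus $S$ is a solution. ∎

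## 7. Related work

### 7.1. Relationships with other work on preference change

The closest work is [MC08, MC11], which introduced the contraction notions used here and proved the positive results quoted above. The case of Theorem 1 without rational attributes also follows from those results, once paths are known to have bounded length. Revision of preference formulas is studied in [Cho07]. For finite relations, a minimally contracted relation is a maximal transitive subrelation of $E$, and one can be found in polynomial time [MC11, CGJR18]. We know of no earlier undecidability result for the contraction of preference formulas.

### 7.2. Relationships with belief change

Klumpp and Ribeiro [KR24] exhibit uncomputable belief contraction operators for temporal logic. Gaißer, Klumpp and Ribeiro [GKR26] show that well-foundedness and a related rationality condition are undecidable for epistemic preferences given by automata. In that proof, the input relation itself encodes the steps of a machine. ERO inputs are much weaker, since their transitive closure is computable [KKR95] and their finite stratifiability is decidable [MC11]. In our results, the difficulty lies in choosing which preferences to keep.

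### 7.3. Relationships with logic and definable structures

Otto [Ott01] proved that two-variable logic with eight linear orders is undecidable, and Kieroński [Kie11] reduced the number to three. Lemma 7 is a variant of these results.

Undecidable problems on definable structures were found by Klin, Lasota, Ochremiak and Toruńczyk [KLOT16], and by Healy and Klin [HK26]. The latter include satisfiability of definable systems of infinite clauses. Lemma 9 adapts this to the ERO syntax. Its use of three separate coordinates goes back to Maddux [Mad80].

The contradiction in Section 4.3 is a form of Yablo's paradox [Yab93]. The idea of unwinding a cycle along an infinite order appears in Cook [Coo04]. The new steps here are the simulation by prefix contraction on two attributes (Theorem 2), the use of definability to enforce clauses (Theorem 3), and the reduction in Theorem 4.

## 8. Conclusions and future work

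Without stratifiability, the existence of a prefix contraction of an ERO input is either guaranteed or undecidable, depending only on the schema. Allowing one comparison between attributes gives undecidability for definable minimal contraction by any method. Prescribing a set of reasons gives undecidability even for finitely stratifiable inputs.

These results have two limits. Theorem 3 uses an atom outside the ERO language, so it makes no claim about non-prefix minimal contraction of ERO inputs. Also, Theorem 1(3) does not cover schemas with exactly one rational attribute and at least one uninterpreted attribute. We leave open whether the existence of an ERO-definable prefix full contractor is decidable for those schemas. We have also not tried to minimize the number of attributes in Theorems 3 and 4.

## Appendix A

*Proof of Lemma 7.* A *class* is a pair $(i,j)\in(\mathbb Z/2)^2$. For each class $\kappa$ take two order symbols, and let $P_\kappa$ be their intersection. This relation is transitive in every model.

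For each tile $\delta$ and class $\kappa$ take one more symbol $\lhd_{\delta,\kappa}$. We say that $a$ is a *point with tile $\delta$ and class $\kappa$* if $\exists b\,(b=0\wedge a\lhd_{\delta,\kappa}b)$. For points $a,b$, where $a$ has class $(i,j)$, define
$$\begin{aligned}h(a,b)&\equiv b\text{ has class }(i+1,j)\ \wedge\ P_{i,j}(a,b),\\ v(a,b)&\equiv b\text{ has class }(i,j+1)\ \wedge\ P_{i,j}(b,a)\ \wedge\ P_{i+1,j}(a,b).\end{aligned}$$
The sentence is the conjunction of four conditions, each expressible with two variables.

1. There is a point, and every point has only one tile and one class.
2. Every point has an $h$-successor and a $v$-successor.
3. The tiles of each $h$-pair lie in $H$, and the tiles of each $v$-pair lie in $V$.
4. If $a,b$ have classes $(i,j+1),(i+1,j+1)$ and $P_{i,j}(a,b)$ holds, then $h(a,b)$.

*From a model to a tiling.* Suppose that $h(a,b)$, $v(a,a')$ and $v(b,b')$ hold, where $a$ has class $(i,j)$. The definitions give
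$$P_{i,j}(a',a),\qquad P_{i,j}(a,b),\qquad P_{i,j}(b,b').$$
By transitivity and condition 4, $h(a',b')$ holds.

Choose an infinite $h$-path $a_0,a_1,\dots$, and an arbitrary infinite $v$-path from each $a_m$. By induction, every row of the resulting array is an $h$-path. Its tiles therefore form a tiling of $\mathbb N^2$, and Observation 1 applies.

Now let $D=Q$, and let the orders be definable with constants from a finite set $K$ containing $0$. Some $a_m$ and $a_{m'}$ with $m<m'$ lie in the same cell, so a $K$-map sends $a_m$ to $a_{m'}$. This map preserves tiles and the relation $v$. As the $v$-path from $a_{m'}$, choose the image of the $v$-path from $a_m$. The tiling then has two equal columns, so a periodic tiling exists.

*From a tiling to a model.* Take a tiling of $\mathbb Z^2$ or of a torus of even side. Identify its positions with distinct elements of $D-\{0\}$. The class of a position is its pair of coordinates modulo 2. Let $\lhd_{\delta,\kappa}$ list first the positions with tile $\delta$ and class $\kappa$, then $0$, and then all other elements.

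For each $\kappa$, partition the grid into $2\times2$ squares whose lower left corners have class $\kappa$. Order each square as follows: upper left, lower left, lower right, upper right. The two orders defining $P_\kappa$ list the squares in opposite orders, keep this order inside each square, and put all remaining elements last. Thus, on points, $P_\kappa$ holds exactly for the increasing pairs within one square.

It follows that $h$ is the right-neighbour relation and $v$ is the upper-neighbour relation. Conditions 1–3 are then immediate. In condition 4, the points $a,b$ are the upper left and upper right corners of one square, so $h(a,b)$ holds.

For a torus and $D=Q$, list the remaining elements in their natural order. Each order then begins with finitely many named elements and agrees with $<$ on the rest, so it is ERO-definable. ∎

*Proof of Lemma 9.* Let *columns* $c$, *rows* $r$ and *links* $l$ range over the rational intervals $(0,1)$, $(1,2)$ and $(2,3)$, respectively. A link carries information from one column, or one row, to the next. Consider the following propositional conditions, for all values of their free parameters:
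$$\begin{gathered}
\bigvee_\delta \mathit{Tile}_\delta(c,r),\quad \bigvee_l \mathit{Out}(c,l),\quad\bigvee_c \mathit{In}(c,l),\quad\bigvee_l \mathit{Out}'(r,l),\quad\bigvee_r \mathit{In}'(r,l),\\
\mathit{Out}(c,l)\wedge \mathit{Tile}_\delta(c,r)\to \mathit{Left}_\delta(l,r),\\
\mathit{Left}_\delta(l,r)\wedge \mathit{In}(c,l)\to\neg \mathit{Tile}_{\delta'}(c,r)\quad\text{for }(\delta,\delta')\notin H,\\
\mathit{Out}'(r,l)\wedge \mathit{Tile}_\delta(c,r)\to \mathit{Below}_\delta(l,c),\\
\mathit{Below}_\delta(l,c)\wedge \mathit{In}'(r,l)\to\neg \mathit{Tile}_{\delta'}(c,r)\quad\text{for }(\delta,\delta')\notin V.
\end{gathered}$$

The variables of the clause system are the literals. Each condition, read as a disjunction of literals, is a positive clause. In addition, for each proposition $\pi$, the set $\{\pi,\neg\pi\}$ is included both as a positive clause and as a negative clause. The solutions then correspond exactly to the satisfying truth assignments.

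Each literal or clause is one of finitely many patterns, with at most one parameter from each interval. Its name consists of a label for the pattern and the three parameters, with $0$ in place of a missing parameter. Membership is decided by the labels and by equalities between corresponding coordinates, so it is ERO-definable.

*From an assignment to a tiling.* Choose columns $c_0,c_1,\dots$ and links $l_0,l_1,\dots$ such that $\mathit{Out}(c_m,l_m)$ and $\mathit{In}(c_{m+1},l_m)$ hold. Choose rows $r_0,r_1,\dots$ in the same way, using $\mathit{Out}'$ and $\mathit{In}'$. Let $\tau(m,n)$ be the first $\delta$, in a fixed order of $\Delta$, for which $\mathit{Tile}_\delta(c_m,r_n)$ holds. The four implications make $\tau$ a tiling of $\mathbb N^2$.

Suppose the solution is definable with constants from a finite set $K$, which we may assume contains $0,1,2,3$ and the labels. Some $c_m$ and $c_{m'}$ with $m<m'$ lie in the same cell. A $K$-map that is the identity outside $(0,1)$ sends one to the other. So columns $m$ and $m'$ of $\tau$ are equal, and Observation 1 gives a periodic tiling.

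*From a tiling to an assignment.* Let $\tau$ tile $G^2$, where $G$ is $\mathbb Z$ or $\mathbb Z/N$. Let $f$ map each of the three intervals onto $G$. Put
$$\begin{gathered}
\mathit{Tile}_\delta(c,r)\equiv\tau(f(c),f(r))=\delta,\\
\mathit{Left}_\delta(l,r)\equiv\tau(f(l),f(r))=\delta,\qquad \mathit{Below}_\delta(l,c)\equiv\tau(f(c),f(l))=\delta,\\
\mathit{Out}(c,l)\equiv f(c)=f(l),\qquad \mathit{In}(c,l)\equiv f(c)=f(l)+1,
\end{gathered}$$
and define $\mathit{Out}'$ and $\mathit{In}'$ likewise. All the conditions hold. If $G$ is finite, choose $f$ piecewise constant with finitely many rational break points. The solution is then ERO-definable. ∎
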